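# Eliminating Timing Anomalies with Fixed Segment Priorities Can Require Exponentially Many Priority Levels, Even on a Faster Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segment priority modification, proposed by Lin et al., eliminates the timing anomalies of periodic self-suspending tasks on a uniprocessor without delaying any release. It uses one priority level for each segment in the hyperperiod. We study how far this number can be reduced by any work-conserving treatment that fixes levels offline and serves each level in FIFO order. Consider synchronous constrained-deadline tasks with harmonic periods, a feasible nominal schedule, and $m$ computation segments in their specification. We prove that $2^m-1$ levels always suffice and are sometimes necessary. If computation, but not suspension or jitter, is accelerated by an integer factor $\sigma\le m$, the worst-case number of levels lies between $2^{m-7\sigma}$ and $2^{m-\sigma+1}+\sigma-2$. Its logarithm is $\Theta((m-\sigma)^2/m)$ up to an additive $O(\log m)$. Hence, polynomially many levels suffice if and only if the speed is $m-O(\sqrt{m\log m})$. For equal worst-case execution times, the worst-case number is within one of the value of a binary search game with one-sided lies. For arbitrary periods, $m$ levels suffice at speed $m$, whereas no function of $m$ suffices at speed $m-1$.

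## I. Introduction

Real-time tasks suspend themselves when they wait for an accelerator, a device, or a remote computation [3]. Such tasks are prone to *timing anomalies*. A schedule may meet all deadlines when every execution time, suspension time, and release jitter is maximal, and miss one when some of these values shrink.

Lin et al. [1], [2] remove these anomalies for periodic tasks. They record the *nominal schedule*, in which all values are maximal, and offer two treatments under which no segment finishes later than in that schedule. *Segment release time enforcement* holds each segment back until its nominal release. *Segment priority modification* holds nothing back and instead ranks the segments by their nominal finishing times. The second treatment is work-conserving, and it was implemented on RTEMS with a lookup table of ordinary task priorities.

An operating system has a limited number of priority levels, while a hyperperiod may contain exponentially many segments. Since each task has at most one ready segment at a time, one might expect levels to be reusable. Table I shows the obstacle. Job $u+1$ may be released just before the latest release of job $u$. Unless its level is strictly lower, it runs first and job $u$ misses its deadline. Three tasks therefore need seven levels, although their jobs never compete in the nominal schedule.

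**Table I.** Tasks with unit execution times, periods $4,8,16$, and maximum jitters $3,5,9$.

| Job $u$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Task | $\tau_1$ | $\tau_2$ | $\tau_1$ | $\tau_3$ | $\tau_1$ | $\tau_2$ | $\tau_1$ |
| Arrival | 0 | 0 | 4 | 0 | 8 | 8 | 12 |
| Latest release | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
| Deadline | 4 | 6 | 8 | 10 | 12 | 14 | 16 |

This example has no slack. On a processor that is $\sigma$ times faster, a job tolerates $\sigma-1$ misplaced jobs of its own size, and the argument breaks down. In this work, we show that the exponential behavior persists nevertheless, and we determine the speed at which it ends.

**Contributions:** We consider synchronous periodic tasks with constrained deadlines and a feasible nominal schedule, specified by $m$ computation segments in total. Levels are fixed offline and served in FIFO order. The speed $\sigma\le m$ is an integer and affects only computation.

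- In Section V, we construct harmonic task sets that need $2^m-1$ levels at unit speed, one for every segment in the hyperperiod. On these sets, the treatment of Lin et al. cannot be improved by a single level. At speed $\sigma$, we prove the lower bounds $2^{m-7\sigma}$ and $\exp((m-\sigma)^2/(4m))-1$.
- In Section VI, we give anomaly-free assignments for all harmonic task sets. They match these bounds up to the constants multiplying $\sigma$ and $(m-\sigma)^2/m$, and a factor $O(m)$. For equal worst-case execution times, our lower and upper bounds differ by one level.
- In Section VII, we extend the lower bounds to implicit deadlines without jitter and, at unit speed, to levels chosen at run time. For arbitrary periods, $m$ is the smallest integer speed at which the number of levels is bounded in terms of $m$.

## II. System Model and Background

Section II-A recalls the task model of [2], and Section II-B defines scheduling with limited priority levels. Table II lists the main notation.

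**Table II.** Notations.

| Notation | Description |
|---|---|
| $m$, $\sigma$ | number of segment types, processor speed |
| $C_\gamma$, $a_\gamma$ | WCET of segment $\gamma$, arrival time of its job |
| $s_\gamma$, $f_\gamma$ | nominal starting and finishing time of $\gamma$ |
| $\lambda(\gamma)$ | priority level of $\gamma$ (larger is higher) |
| $\Lambda(m,\sigma)$ | worst-case number of levels for harmonic periods |
| $L_k(n)$ | value of the search game of Section IV |

### A. Self-Suspending Tasks with Release Jitter

A task $\tau$ has a period $T_\tau$, a relative deadline $D_\tau\le T_\tau$, a maximum jitter $\mathcal J_\tau\ge0$, and an execution behavior $(C_\tau^0,S_\tau^0,\dots,S_\tau^{M_\tau-2},C_\tau^{M_\tau-1})$. Its jobs *arrive* at $0,T_\tau,2T_\tau,\dots$, and deadlines are measured from these arrivals.

The first segment of a job is released after a delay in $[0,\mathcal J_\tau]$. Segment $j$ demands an amount of work in $(0,C_\tau^j]$, where $C_\tau^j$ is its worst-case execution time (WCET). After it finishes, the next segment is released following a suspension of length in $(0,S_\tau^j]$. A *scenario* fixes all these values for all jobs.

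The *type* of a segment is the pair $(\tau,j)$, and $m=\sum_\tau M_\tau$ is the number of types. A task set is *harmonic* if, of any two periods, one divides the other.

A *nominal schedule* is the preemptive unit-speed schedule of the scenario in which all values are maximal, under some total priority order of the segments. A task set is *nominally feasible* if some nominal schedule meets all deadlines. In such a schedule, the finishing times are distinct, and $a_\gamma<f_\gamma\le a_\gamma+T_\tau$ for every segment $\gamma$ of task $\tau$.

**Observation 1** (Lin et al. [2, Lemma 13]). *Every segment $\gamma$ satisfies*
$$C_\gamma+\sum_{\omega:\ s_\gamma<f_\omega<f_\gamma}C_\omega\ \le\ f_\gamma-s_\gamma .$$

Indeed, each such $\omega$ has a higher nominal priority than $\gamma$. It was therefore not yet released when $\gamma$ started, and it executes entirely within $[s_\gamma,f_\gamma)$.

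### B. Scheduling with Limited Priority Levels

A *level assignment* $\lambda$ maps each segment of each job to a positive integer, independently of the scenario. The scheduler is preemptive and always executes a ready segment of the highest level. Within a level, it chooses the segment that was released first (FIFO). At speed $\sigma$, the processor performs $\sigma$ units of work per time unit, while jitter and suspension times are unchanged. Throughout, $\sigma$ is a positive integer.

**Definition 2.** A level assignment is *safe* at speed $\sigma$ if all deadlines are met in every scenario. Given a feasible nominal schedule, it is *anomaly-free* at speed $\sigma$ if every segment $\gamma$ finishes by $f_\gamma$ in every scenario.

**Definition 3.** $\Lambda(m,\sigma)$ is the least $q$ such that every nominally feasible harmonic task set with $m$ types has an assignment with at most $q$ levels that is safe at speed $\sigma$.

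Anomaly-free assignments are safe. Our lower bounds hold for all safe assignments, and our upper bounds produce anomaly-free ones, so the results apply to both notions.

Some restriction on ties is needed, since an arbitrary tie-breaking rule could encode the entire order. Breaking ties by a fixed order of the types amounts to splitting each level into $m$ levels. Hence, our lower bounds also hold for that rule, up to a factor $m$.

## III. Timing Anomalies and Limited Priority Levels

Three lines of earlier work are related to our question.

- *Negative results for self-suspension.* Ridouard et al. [4] exhibit anomalies and prove that the scheduling problem is NP-hard. Chen [5] studies computational complexity and speedup factors. These results concern finding and verifying schedules. In our examples, a feasible schedule is evident, and the difficulty lies in encoding it by priorities.
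- *Limited priority levels.* Lehoczky and Sha [6] and Katcher et al. [7] quantify the loss of schedulability when tasks share levels. Audsley [8] minimizes the number of levels by filling them from the lowest upward, and our Lemma 15 uses the same greedy principle. These works assign priorities to tasks, so one level per task is always enough. For job-level priorities, Buttazzo [9] points out that implementing earliest-deadline-first scheduling on fixed levels may require remapping active jobs.
- *Reproducing an offline schedule.* Dobrin et al. [10] translate offline schedules into attributes of fixed-priority tasks. Nasri et al. [11] reproduce them with a FIFO queue and offsets. Both control release times, as segment release time enforcement does.

The closest result is that of Lin et al. [2, Theorem 14], which gives an anomaly-free assignment at unit speed with one level per segment in the hyperperiod. We are not aware of an earlier lower bound on the number of levels in this setting, of an upper bound independent of the period ratios, or of a trade-off between levels and speed.

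## IV. A Search Game with One-Sided Lies

Both our lower and upper bounds lead to one recursion. It describes the *half-lie game* with comparison questions, introduced by Rivest et al. [12].

**Definition 4.** Let $k\ge1$. A questioner seeks a number $x\in\{0,\dots,N-1\}$ by asking $n$ adaptive questions "is $x\ge v$?", with positive integers $v$. Every *no* is true, and fewer than $k$ answers are a false *yes*. A *candidate* is a number consistent with the answers under these rules. $L_k(n)$ is the largest $N$ for which some strategy leaves at most one candidate after every sequence of answers.

Ordinary binary search gives $L_1(n)=2^n$. Fix $k$. For a finite multiset $P$ of positive integers, let $Q_0(P)$ be its $k$-th largest element, or $0$ if $|P|<k$. Write $P+v$ for $P$ with $v$ inserted, and define
$$Q_i(P)=Q_{i-1}\bigl(P+(1+Q_{i-1}(P))\bigr).\tag{1}$$
Induction on $i$ gives the following observation, which we use without further mention.

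**Observation 5.** *Inserting or increasing an element of $P$ does not decrease $Q_i(P)$. In particular, $Q_{i-1}(P)\le Q_i(P)$.*

**Lemma 6.** $L_k(n)=1+Q_n(\emptyset)$.

*Proof.* Let $P$ collect the thresholds answered by *yes*, and let $h$ be the upper bound on $x$ given by the initial range and the *no* answers. The candidates are the integers in $[Q_0(P),h]$. We show that $i$ further questions suffice if and only if $h\le Q_i(P)$. This is clear for $i=0$.

If $h\le Q_i(P)$, ask about $v=1+Q_{i-1}(P)$. By induction, $i-1$ questions suffice after either answer.

Conversely, suppose that asking about some $v$ succeeds. The answer *no* shows that $\min(h,v-1)\le Q_{i-1}(P)$. Thus either $h\le Q_{i-1}(P)\le Q_i(P)$, or $v\le1+Q_{i-1}(P)$. In the latter case, the answer *yes* gives $h\le Q_{i-1}(P+v)\le Q_i(P)$. ∎

We need two estimates, which we prove by the customary weight and volume arguments for liar games [12], [13]. Optimizing $\rho$ in the first one gives the rate that Deppe et al. [14] obtained with unrestricted questions. We need a non-asymptotic version with comparison questions only.

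**Lemma 7.** *For $0<\rho<1$, we have $L_k(n)\ge(2-\rho)^n\rho^{k-1}$. Consequently, $L_k(n)\ge\exp((n-k)^2/(4n))$ for $k\le n$.*

*Proof.* Let $N=\lceil(2-\rho)^n\rho^{k-1}\rceil$, and assume $N\ge2$. Place weight of density $1$ on the real interval $[0,N-1]$.

In each round, choose a real $v$ such that a fraction $1/(2-\rho)$ of the weight lies below $v$, and ask about $\lceil v\rceil$. After a *no*, delete the weight at and above $v$. After a *yes*, multiply the density below $v$ by $\rho$. Either answer divides the total weight by $2-\rho$, so the final weight is $(N-1)(2-\rho)^{-n}<\rho^{k-1}$.

If two candidates $x<x'$ remained, no point of $[x,x']$ would have been deleted, and each would have been multiplied at most $k-1$ times. This interval alone would have weight at least $\rho^{k-1}$, a contradiction.

The second claim is trivial for $k=n$. Otherwise, set $p=k/(n+k)$ and $\rho=2p$. Pinsker's inequality yields
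$$\ln L_k(n)\ge(n+k)\bigl[p\ln(2p)+(1-p)\ln(2-2p)\bigr]\ge2(n+k)\bigl(\tfrac12-p\bigr)^2\ge\frac{(n-k)^2}{4n}.\qquad∎$$

**Lemma 8.** *For $2\le k\le n$ and $g=n-k+1$, we have $L_k(n)\le2k\exp(g^2/(k-1))$.*

*Proof.* Fix a successful strategy for $N$ numbers, and let $\rho=1-g/n$. Given $x$, answer each question truthfully with probability $1-\rho$, independently, and say *yes* otherwise. Stop at the $g$-th true answer. A binomial distribution with integer mean $g$ has median $g$ [15], so we stop within $n$ questions with probability at least $1/2$.

Let $Z_x$ be the set of answer strings at which we may stop. If a string of $Z_x$ is padded with *yes* to length $n$, it contains at most $n-g=k-1$ false answers, so $x$ remains a candidate. The sets $Z_x$ are therefore disjoint.

For a string $z$ of length $t$ with $\nu$ answers *no*, let $\mu(z)=(1-\rho)^\nu(2-\rho)^{-t}$. These values sum to $1$ for each length. A string $z\in Z_x$ occurs with probability
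$$\rho^{t-g}(1-\rho)^\nu=\rho^{-g}\bigl(\rho(2-\rho)\bigr)^t\mu(z)\le\rho^{-g}\mu(z).$$
Summing over all $x$ and the $k$ lengths $g,\dots,n$ gives $N/2\le k\rho^{-g}$. Finally, $\rho^{-g}=(1+g/(k-1))^g\le\exp(g^2/(k-1))$. ∎

## V. Lower Bounds on the Number of Priority Levels

In Section V-A, we generalize the example of Table I. Section V-B relates it to the search game when all WCETs are equal. Section V-C uses unequal WCETs to cancel most of the benefit of a faster processor.

### A. Ruler Task Sets

The *ruler of size $n$* has positions $0,\dots,2^n-1$. A position $u\ge1$ has *order* $i(u)=i$ if it is an odd multiple of $2^{i-1}$. For a position $t$, define
$$\Pi(t)=\{u\ge1:\ u-2^{i(u)-1}\le t<u\}.$$

A *block of order $i$* is a set of positions $B=\{b,\dots,b+2^i-1\}$ with $2^i\mid b$. The elements of $\Pi(t)$ of order greater than $i$ are the same for all $t\in B$, and we denote their set by $\Pi(B)$. In particular, $\Pi(\{t\})=\Pi(t)$. If $i\ge1$, then $B$ has a left half $B'$ and a right half $B''$, which starts at $u=b+2^{i-1}$. By definition,
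$$\Pi(B')=\Pi(B)\cup\{u\},\qquad\Pi(B'')=\Pi(B).\tag{2}$$

**Definition 9.** Let $c_1,\dots,c_m$ be positive integers, and let $K\ge1+\max_ic_i$. The *ruler task set* consists of $m$ tasks with one segment each. Task $\tau_i$ has WCET $c_i$, period $2^iK$, maximum jitter $2^{i-1}K+1$, and relative deadline $2^{i-1}K+1+c_i$.

We identify the jobs of the first hyperperiod with the positions $u\ge1$ of the ruler of size $m$. Job $u$ belongs to $\tau_{i(u)}$ and has WCET $c(u)=c_{i(u)}$. It arrives at $K(u-2^{i(u)-1})$, its latest release is $Ku+1$, and its deadline is $Ku+1+c(u)$.

The windows between latest release and deadline are disjoint. Hence, the nominal schedule is feasible under every priority order, and a single level would suffice under release time enforcement. Increasing $K$ makes the utilization arbitrarily small.

**Lemma 10.** *Let $\lambda$ be safe at speed $\sigma$. For every job $u$, the jobs $v\in\Pi(u)$ with $\lambda(v)\ge\lambda(u)$ have total WCET less than $\sigma c(u)$.*

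*Proof.* Suppose otherwise. These jobs arrive by $Ku$, and their latest releases are after $Ku+1$. Release them at $Ku+1-1/(2\sigma)$, release $u$ at $Ku+1$, and let all jobs demand their WCETs. Job $u$ finishes after all of them. Meeting its deadline thus requires at least $(\sigma+1)c(u)$ units of work in an interval that provides only $\sigma c(u)+1/2$. ∎

### B. Equal Execution Times

Call a labeling $\lambda$ of the positions $u\ge1$ of a ruler by positive integers *$k$-valid* if, for every $u$, fewer than $k$ elements of $\Pi(u)$ have a label of at least $\lambda(u)$. Writing $\lambda(X)$ for the multiset of labels of $X$, this means $\lambda(u)\ge1+Q_0(\lambda(\Pi(u)))$.

**Lemma 11.** *In every $k$-valid labeling of the ruler of size $n\ge1$,*

1. *some label is at least $L_k(n)-1$, and*
2. *all elements of $\Pi(0)=\{1,2,4,\dots,2^{n-1}\}$ have labels of at least $L_k(n-1)$.*

*Proof.* We show by induction that every block $B$ of order $i$ with first position $b$ satisfies
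$$Q_0(\lambda(\Pi(b)))\ge Q_i(\lambda(\Pi(B))).\tag{3}$$

**Base case ($i=0$):** The two sides coincide.

**Induction step ($i-1\mapsto i$):** Let $P=\lambda(\Pi(B))$ and $u=b+2^{i-1}$. By validity, (2), and the hypothesis for the right half,
$$\lambda(u)\ge1+Q_{i-1}(P).\tag{4}$$
The hypothesis for the left half then gives $Q_0(\lambda(\Pi(b)))\ge Q_{i-1}(P+\lambda(u))\ge Q_i(P)$, which proves (3).

Applying (3) to the whole ruler and using Lemma 6 proves the first claim.

For the second claim, let $P_i=\lambda(\Pi(B_i))$ for the block $B_i=\{0,\dots,2^i-1\}$. Then $P_n=\emptyset$ and $P_{i-1}=P_i+\lambda(2^{i-1})$. For $i\ge2$, (4) implies $\lambda(2^{i-1})\ge1+Q_{i-2}(P_i)$, so $Q_{i-2}(P_{i-1})\ge Q_{i-1}(P_i)$ by (1). Chaining these inequalities and using (4) once more, we obtain for every $i$
$$\lambda(2^{i-1})\ge1+Q_{i-1}(P_i)\ge1+Q_{n-1}(\emptyset)=L_k(n-1).\qquad∎$$

**Theorem 12.** *For the ruler task set with $c_1=\dots=c_m=1$, every assignment that is safe at speed $\sigma$ uses at least $L_\sigma(m)-1$ levels. For $\sigma=1$, this is $2^m-1$, the number of segments in a hyperperiod.*

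*Proof.* Renumber the used levels as $1,\dots,q$. By Lemma 10, the assignment is $\sigma$-valid. Apply the first claim of Lemma 11. ∎

### C. Unequal Execution Times

With equal WCETs, it takes $\sigma$ jobs to push another job to a higher level. We now let the WCETs grow with the periods. Intuitively, a few heavy jobs push up the lightest jobs, and many light jobs together push up the next heavy one. Each doubling of the WCET then halves the parameter $k$ of the game.

**Theorem 13.** *For all $m$ and $\sigma$, there is a ruler task set with $m$ tasks for which every assignment that is safe at speed $\sigma$ uses at least $2^{m-7\sigma}$ levels.*

*Proof.* Let $\ell=\lceil\log_2\sigma\rceil$. Put task $\tau_i$ into *stage* $j=\min(\lfloor(i-1)/(2\sigma)\rfloor,\ell)$, and set $c_i=2^j$. Let $0,\dots,z$ be the nonempty stages, with sizes $n_0,\dots,n_z$. Then $n_j=2\sigma$ for $j<z$, and $n_j\le2\sigma$ for $j<\ell$. Define
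$$k_j=\lceil\sigma/2^j\rceil,\qquad i_j=n_0+\dots+n_j,\qquad R_j=\prod_{h=0}^{j}L_{k_h}(n_h-1),$$
with $i_{-1}=0$ and $R_{-1}=1$.

Let $\lambda$ be safe, with levels $1,\dots,q$. For a block $B$, let $\beta(B)$ be the largest $x\ge1$ such that the jobs in $\Pi(B)$ of level at least $x$ have total WCET at least $\sigma$. If there is no such $x$, let $\beta(B)=0$. By (2), passing to a sub-block does not decrease $\beta$.

We prove the following claim by induction on $j$.

> For every block $B$ of order $i_j$ with first position $b$, each of the $n_j$ jobs of stage $j$ in $\Pi(b)$ has level at least $\beta(B)+R_j$.

**Step 1: A single job.** Let $u$ be a job of stage $j$, and let $B_u$ be the block of order $i_{j-1}$ starting at $u$. We show that
$$\lambda(u)\ge\beta(B_u)+R_{j-1}.\tag{5}$$
For $j=0$, we have $B_u=\{u\}$ and $c(u)=1$, so Lemma 10 gives $\lambda(u)>\beta(B_u)$. For $j\ge1$, the induction hypothesis for $B_u$ provides $2\sigma$ jobs in $\Pi(u)$ with WCET $2^{j-1}$ and level at least $\beta(B_u)+R_{j-1}$. Their total WCET is $\sigma c(u)$, so Lemma 10 again gives (5).

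**Step 2: A whole stage.** Fix $B$ and $b$ as in the claim. The jobs of stage $j$ in $B$ are $u_w=b+2^{i_{j-1}}w$ for $1\le w<2^{n_j}$. Set $u_0=b$, and let $\Pi'$ refer to the ruler of size $n_j$. The jobs of stage $j$ in $\Pi(u_w)$ are exactly the $u_{w'}$ with $w'\in\Pi'(w)$. For $w\ge1$, define
$$\lambda'(w)=\left\lfloor\frac{\lambda(u_w)-\beta(B)}{R_{j-1}}\right\rfloor .$$
Since $B_{u_w}\subseteq B$, (5) shows that $\lambda'(w)\ge1$.

Suppose that $k_j$ elements of $\Pi'(w)$ have labels of at least $\lambda'(w)$. The corresponding jobs lie in $\Pi(B_{u_w})$ and have total WCET $k_j2^j\ge\sigma$. Hence, $\beta(B_{u_w})\ge\beta(B)+\lambda'(w)R_{j-1}$. By (5), $\lambda(u_w)\ge\beta(B)+(\lambda'(w)+1)R_{j-1}$, which contradicts the definition of $\lambda'(w)$.

Thus, $\lambda'$ is $k_j$-valid. The second claim of Lemma 11 gives $\lambda'(w)\ge L_{k_j}(n_j-1)$ for all $w\in\Pi'(0)$. This proves the claim, and in particular $q\ge R_z$.

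**Step 3: The product.** For $j=\ell$, we have $k_j=1$ and $L_{k_j}(n_j-1)=2^{n_j-1}$. For $j<\ell$, apply Lemma 7 with $\rho=2^{-j-1}$. Using $1-\rho/2\ge2^{-\rho}$, $n_j\le2\sigma$, and $k_j-1\le\sigma2^{-j}$, we obtain
$$\log_2L_{k_j}(n_j-1)\ge n_j-1-(j+2)2^{-j}\sigma .$$
Since $\sum_{j\ge0}(j+2)2^{-j}=6$ and $z+1\le\ell+1\le\sigma$, it follows that $\log_2R_z\ge m-7\sigma$. ∎

## VI. Treatments with Fewer Priority Levels

We now fix any task set together with a feasible nominal schedule. A segment $\omega$ is *pending* at time $t$ if $a_\omega<t<f_\omega$. Since deadlines are constrained, at most one segment of each type is pending at any time. At time $f_\gamma$, no segment of the type of $\gamma$ is pending.

The next lemma extends the proof of [2, Theorem 14] by allowing a limited amount of misplaced work.

**Lemma 14.** *An assignment $\lambda$ is anomaly-free at speed $\sigma$, under any tie-breaking rule, if every segment $\gamma$ satisfies*
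$$C_\gamma+\sum_{\substack{\omega\text{ pending at }f_\gamma\\ \lambda(\omega)\ge\lambda(\gamma)}}C_\omega\ \le\ \sigma C_\gamma.\tag{6}$$

*Proof.* Suppose that in some scenario a segment $\gamma$ is unfinished at $f_\gamma$, and choose $\gamma$ with $f_\gamma$ minimal. Its predecessor in the job, if any, finishes in time, so $\gamma$ is released by $s_\gamma$. Throughout $[s_\gamma,f_\gamma)$, the processor therefore executes segments of level at least $\lambda(\gamma)$.

Segments with $f_\omega\le s_\gamma$ have already finished, and segments with $a_\omega\ge f_\gamma$ have not been released. The executed segments are thus $\gamma$, which receives less than $C_\gamma$ units of work, segments with $s_\gamma<f_\omega<f_\gamma$, and segments pending at $f_\gamma$. Observation 1 and (6) give
$$\sigma(f_\gamma-s_\gamma)<(f_\gamma-s_\gamma)+(\sigma-1)C_\gamma\le\sigma(f_\gamma-s_\gamma),$$
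a contradiction. ∎

For harmonic periods, the greedy way of limiting the number of misplaced segments is again governed by recursion (1).

**Lemma 15.** *Suppose that the periods are harmonic. Let $k\ge1$, and consider only the segments of $n$ chosen types. They can be given levels in $\{1,\dots,L_k(n)\}$ such that, for each $\gamma$ among them, fewer than $k$ of those pending at $f_\gamma$ have level at least $\lambda(\gamma)$. For $k=1$, the levels $1,\dots,2^n-1$ suffice.*

*Proof.* Number the chosen types $1,\dots,n$ by nondecreasing period. Let $P_i(t)$ be the multiset of levels of the segments of types greater than $i$ that are pending at $t$. Process the segments of each hyperperiod by decreasing nominal finishing time, and set
$$\lambda(\gamma)=1+Q_0(P_0(f_\gamma)).$$
This is well defined, because the segments pending at $f_\gamma$ finish later in the same hyperperiod. The required property holds by construction. To bound the levels, we show that
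$$Q_0(P_0(t))\le Q_i(P_i(t))\quad\text{for all }t.\tag{7}$$

**Base case ($i=0$):** The two sides coincide.

**Induction step ($i-1\mapsto i$):** If no segment of type $i$ is pending at $t$, then $P_{i-1}(t)=P_i(t)$, and (7) follows from $Q_{i-1}\le Q_i$. Otherwise, let $\gamma$ be that segment, and let $T$ be its period.

Consider a segment $\omega$ of type greater than $i$ that is pending at $f_\gamma$. Both $a_\omega$ and $a_\gamma$ are multiples of $T$, and $a_\omega<f_\gamma\le a_\gamma+T$. Hence, $a_\omega\le a_\gamma<t<f_\gamma<f_\omega$, so $\omega$ is also pending at $t$. This shows that $P_{i-1}(f_\gamma)=P_i(f_\gamma)\subseteq P_i(t)$.

The hypothesis at time $f_\gamma$ now gives $\lambda(\gamma)\le1+Q_{i-1}(P_i(t))$. The hypothesis at time $t$ gives
$$Q_0(P_0(t))\le Q_{i-1}(P_i(t)+\lambda(\gamma))\le Q_i(P_i(t)),$$
which proves (7).

For $i=n$, (7) and Lemma 6 yield $Q_0(P_0(t))\le L_k(n)-1$, so all levels are at most $L_k(n)$. For $k=1$, $Q_0$ is the maximum. Since every segment is pending at some time, all levels are then at most $2^n-1$. ∎

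It remains to handle unequal WCETs. A light segment causes little harm when it is misplaced, so we give the light types private levels at the top.

**Theorem 16.** *Consider a task set with $m$ types and a feasible nominal schedule. Let $1\le\sigma\le m$ and $d=m-\sigma$. There is an assignment that is anomaly-free at speed $\sigma$ and uses at most*

1. *$m$ levels, if $\sigma=m$, for arbitrary periods;*
2. *$L_\sigma(m)$ levels, if the periods are harmonic and all WCETs are equal;*
3. *$2^{d+1}+\sigma-2$ levels, if the periods are harmonic;*
4. *$3m\exp(64d^2/m)$ levels, if the periods are harmonic.*

*Proof.* Number the types by their WCETs $c_1\le\dots\le c_m$, and let $W_i=c_1+\dots+c_i$. Whenever types receive private levels, one per type, a smaller index receives a higher level. In each case, we verify (6).

**Part 1.** Give every type a private level. For type $i$, the left side of (6) is at most $W_i\le mc_i$.

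**Part 2.** Apply Lemma 15 to all types with $k=\sigma$.

**Part 3.** Give the types $1,\dots,\sigma-1$ private levels at the top. Apply Lemma 15 with $k=1$ to the other $d+1$ types. The sum in (6) then has at most $\sigma-1$ terms, each at most $C_\gamma$.

**Part 4.** The case $d=0$ follows from Part 1. If $d>m/20$, then $2^d\le\exp(20d^2/m)$, and Part 3 suffices. Assume therefore that $1\le d\le m/20$.

If $W_i\le\sigma c_i$ for all $i$, private levels suffice. Otherwise, let $h$ be the largest index with $W_h>\sigma c_h$. Then $h>\sigma$. Set
$$j=\lceil m/2\rceil\le\sigma,\qquad n=h-j,\qquad k=n-4d+1 .$$
We have $n\ge m/2-d$, and hence $k-1\ge m/4$.

Give the types $1,\dots,j$ private levels at the top, and the types $h+1,\dots,m$ private levels at the bottom. These types satisfy (6), because $W_i\le\sigma c_i$ holds for each of them. In between, apply Lemma 15 with parameter $k$ to the remaining $n$ types. By Lemma 8, the total number of levels is at most
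$$m+2k\exp\bigl(16d^2/(k-1)\bigr)\le3m\exp(64d^2/m).$$

To verify (6) for a segment $\gamma$ of a middle type, let $c=c_{j+1}\le C_\gamma$. At most $k$ middle types contribute to the left side, including that of $\gamma$. At least $n-k\ge3d$ middle types do not, so the left side is at most $W_h-3dc$.

Furthermore, $W_h\le jc+nc_h<jc+nW_h/\sigma$ and $\sigma-n\ge j-d\ge0.45m$. Therefore,
$$W_h<\frac{j\sigma}{j-d}\,c=\Bigl(\sigma+\frac{\sigma d}{j-d}\Bigr)c\le(\sigma+3d)c .$$
The left side of (6) is thus at most $\sigma c\le\sigma C_\gamma$. ∎

Combining Theorems 12, 13, and 16 with Lemma 7 gives our main result.

**Theorem 17.** *We have $\Lambda(m,1)=2^m-1$. For all integers $1\le\sigma\le m$,*
$$2^{m-7\sigma}\ \le\ \Lambda(m,\sigma)\ \le\ 2^{m-\sigma+1}+\sigma-2$$
*and*
$$\exp\Bigl(\frac{(m-\sigma)^2}{4m}\Bigr)-1\ \le\ \Lambda(m,\sigma)\ \le\ 3m\exp\Bigl(\frac{64(m-\sigma)^2}{m}\Bigr).$$
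*Among harmonic task sets with equal WCETs, the worst-case number of levels is $L_\sigma(m)-1$ or $L_\sigma(m)$.*

By the first pair of bounds, a constant speedup saves only a constant factor. By the second pair, the number of levels is still exponential at speed $\lfloor0.99m\rfloor$. It is polynomial in $m$ if and only if $m-\sigma=O(\sqrt{m\log m})$.

## VII. Application of the Bounds

In this section, we vary three assumptions of the preceding results and then evaluate the lower bound for RTEMS.

### A. Implicit Deadlines without Release Jitter

Suspensions can take the place of both the jitter and the short deadline of a ruler task. The lower bounds therefore also apply to the jitter-free model of [1].

**Theorem 18.** *For all $n$ and $\sigma$, there is a nominally feasible harmonic set of $n$ tasks, with implicit deadlines, no jitter, and three computation segments each, for which every assignment that is safe at speed $\sigma$ uses at least $\max(L_\sigma(n)-1,\,2^{n-7\sigma})$ levels.*

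*Proof.* Take the WCETs $c_1,\dots,c_n$ from Theorem 12 or 13, whichever gives the larger bound. Let $c^*=\max_ic_i$, $K=2c^*+2$, $\eta=1/(4\sigma)$, and $\varepsilon=\eta/n$. Task $\tau_i$ has period and deadline $2^iK$ and execution behavior
$$\bigl(\varepsilon,\ \ 2^{i-1}K+1,\ \ c_i,\ \ 2^{i-1}K-1-c_i-2\eta,\ \ \varepsilon\bigr).$$
Index the jobs by the ruler as before.

Consider the scenario with maximal values, under any priorities and at any speed of at least $1$. By induction on $t$, the execution in $[Kt,K(t+1)]$ consists of three phases, which do not overlap by the choice of $K$:

- The first segments of the jobs arriving at $Kt$ finish in $(Kt,Kt+\eta]$.
- The middle segment of job $t$, if $t\ge1$, is released in $(Kt+1,Kt+1+\eta]$ and finishes by $Kt+1+c(t)+\eta$.
- The last segments of the jobs due at $K(t+1)$ are released in $(K(t+1)-c^*-2\eta,\ K(t+1)-\eta]$ and finish by $K(t+1)$.

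In particular, the task set is nominally feasible.

It suffices to prove Lemma 10 for the levels and WCETs of the middle segments, since Theorems 12 and 13 use safety only through that lemma. Suppose that it fails for job $u$. In the scenario above, shorten the first suspensions of the offending jobs in $\Pi(u)$ so that their middle segments are released at $Ku+1$. This is possible because their first segments finish by $Ku+\eta$.

The middle segment of $u$ is released later than these segments, and it finishes no earlier than
$$Ku+1+(\sigma+1)c(u)/\sigma>Ku+1+c(u)+2\eta .$$
The second suspension of $u$ then ends after its deadline. ∎

### B. Arbitrary Periods

By Theorem 16, $m$ levels suffice at speed $m$ for arbitrary periods. This speed is a sharp threshold.

**Theorem 19.** *For all $m\ge2$ and $q\ge1$, there is a nominally feasible set of $m$ tasks with one segment each for which no assignment with at most $q$ levels is safe at any speed $\sigma\le m-1$.*

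*Proof.* Let $K=m+1$ and $p=mq$. Task $\tau_i$ has WCET $1$, period $T_i=K(p+i)$, maximum jitter $T_i-K+i$, and relative deadline $T_i-K+i+1$. Its $h$-th job has latest release $K(F-1)+i$, where $F=h(p+i)$. Different tasks use different residues modulo $K$, so the nominal schedule is feasible.

List the jobs with $h\le q$ in lexicographic order of $(h,i)$ as $J_1,\dots,J_{mq}$. By the choice of $p$, their values $F_1,\dots,F_{mq}$ are strictly increasing.

Let $y\le m(q-1)+1$ and $1\le r<m$. Job $J_{y+r}$ arrives at time $0$ or at $KF_{y+r-m}\le K(F_y-1)$, and its latest release is after that of $J_y$. All these $m-1\ge\sigma$ jobs can thus be released just before the latest release of $J_y$. As in Lemma 10, one of them must have a strictly lower level than $J_y$. Starting at $J_1$, we can repeat this step $q$ times and obtain $q+1$ distinct levels. ∎

### C. Levels Chosen at Run Time

A dispatcher could choose the level of a segment upon its release instead of reading it from a table. At unit speed, this saves at most a factor of about two in the worst case.

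**Theorem 20.** *For every $m\ge2$, there are a nominally feasible harmonic set of $m$ tasks with one segment each and a single scenario in which meeting all deadlines at unit speed requires $2^{m-1}-1$ levels. This holds even if the scenario is known in advance, provided that a segment keeps its level from release to completion.*

*Proof.* Task $\tau_i$ has WCET $1$, period $2^i$, maximum jitter $2^{i-1}$, and relative deadline $2^{i-1}+1$. Job $u$ arrives at $u-2^{i(u)-1}$, executes nominally in $[u,u+1)$, and is due at $u+1$.

For every even $u$ with $2\le u\le2^m-4$, release job $u+2$ at $u+1/3$ and job $u+1$ at $u+2/3$. Both have arrived by time $u$. Release all other jobs as late as possible, and let every job demand its WCET.

For each $v\ge2$, the jobs $2,\dots,v$ must fill $[2,v+1)$ completely. Hence, job $v$ must execute in $[v,v+1)$. For $u$ as above, job $u+1$ must not preempt job $u$, so $\lambda(u+1)\le\lambda(u)$. It must also run before job $u+2$, which was released earlier, so $\lambda(u+2)<\lambda(u+1)$. Therefore, $\lambda(2)>\lambda(4)>\dots>\lambda(2^m-2)$. ∎

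### D. Implications for RTEMS

The Classic API of RTEMS offers 255 task priority levels by default. Table III lists ruler task sets with unit WCETs that exceed this limit, using Theorem 12 and Lemma 7. No lookup table with 255 levels is safe for these task sets, although their utilization can be arbitrarily small.

**Table III.** Task sets that need more than 255 levels.

| Speed $\sigma$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Tasks $m$ | 9 | 13 | 18 | 30 |
| $\rho$ in Lemma 7 | not needed | $1/7$ | $2/7$ | $6/13$ |
| Levels needed, at least | 511 | 446 | 381 | 389 |

These are worst-case examples, with long jitter and a period ratio of $2^{m-1}$. For a given harmonic task set, the construction in Lemma 15 may use far fewer levels.

## VIII. Conclusion and Future Work

Segment priority modification avoids delaying releases, but it pays for this in priority levels. For harmonic task sets with $m$ segment types, exactly $2^m-1$ offline-assigned FIFO levels are needed in the worst case. Polynomially many levels suffice only at speed $m-O(\sqrt{m\log m})$. The ruler task sets behind these bounds need just one level under release time enforcement, so the two treatments of Lin et al. are exponentially far apart in this respect.

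For unequal WCETs, the constants in the exponents of Theorem 17 remain open. It is also open how many levels are needed on a faster processor when they are chosen at run time. Dispatchers that change the levels of ready segments are not covered by our lower bounds.
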